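# The Smallest Matrix Order Attainable after Affine Facial Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine facial reduction (affine FR) lowers the matrix order of a semidefinite relaxation of a binary program from $n+1$ to $r+1$, where $r$ is the dimension of the linear relaxation. We ask how much further the order can be lowered by an arbitrary exact reformulation, with any number of new variables and blocks. Our main result applies to every strictly feasible semidefinite program. If its order is $N$ and its constraints have rank $q$, then each reformulation that is exact for all objectives has a block of order at least $N-\lfloor(\sqrt{8q+1}-1)/2\rfloor$. This bound is sharp for all $N$ and all $q<\binom{N+1}{2}$. For the Shor relaxation of a feasible binary program with quadratic objectives, we deduce that the best order lies between $r-\sqrt{2n}$ and $r$ whenever affine FR restores Slater's condition. For linear objectives the answer depends on the codimension instead: blocks of order $n-r+1$ always suffice, and in the worst case no smaller order does.

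## 1 Introduction

Semidefinite programming (SDP) yields some of the best known bounds for binary optimization, at a cost governed largely by the order of the matrix variable. Much of SDP preprocessing is therefore aimed at lowering this order. Facial reduction [5] confines the variable to a face of the positive semidefinite cone. Chordal decomposition [1] and its extensions [18] split the variable into several smaller blocks.

Hu and Yang [11] introduced *affine FR*, which reads a face off the affine hull of the linear relaxation $P$. If $P$ has dimension $r$ and codimension $m$, the resulting variable has order $r+1$. They show that, for the Shor relaxation, neither Sieve-SDP nor partial FR with diagonal or diagonally dominant matrices reaches a smaller order. Further ways of identifying faces appear in [9, 10]. All of these are facial reduction methods, and facial reduction has nothing left to remove once Slater's condition holds. We ask what is possible after that point:

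> How far can the order produced by affine FR be lowered by an arbitrary exact reformulation?

The appropriate measure is the *semidefinite extension degree* of Averkov [2]. Fawzi [6] proved that $\mathbb S^3_+$ cannot be expressed with blocks of order two. Averkov proved that $\mathbb S^N_+$ needs order $N$, and Saunderson [15] extended the argument to other cones. These proofs require large neighborly configurations in the set at hand. Scheiderer [17] gave an algebraic characterization of the extension degree. The bounds in [12, 13] concern the total size of a description, and do not limit the order of the individual blocks of a lift. We know of no earlier lower bound on the extension degree that depends only on the order of an SDP and the number of its constraints.

We prove three results.

1. Under Slater's condition, no exact reformulation lowers the order by more than $\sqrt{2q}$, where $q$ is the rank of the constraints. The largest possible saving is exactly the number in the Barvinok–Pataki rank bound [3, 14] (Theorem 1). Averkov's theorem on $\mathbb S^N_+$ is the case $q=0$.
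2. For the Shor relaxation with quadratic objectives, affine FR is optimal up to $\sqrt{2n}+1$ when the problem is feasible and Slater's condition is restored. For equality-constrained problems we determine the largest possible saving exactly (Theorem 2).
3. For linear objectives, the reduced Shor relaxation can be written with $2n$ blocks of order $m+1$, and this order is optimal in the worst case (Theorem 3).

**Notation.** We write $\mathbb S^N$ and $\mathbb S^N_+$ for the symmetric and the positive semidefinite matrices of order $N$. Lifted matrices are indexed from $0$, and $e_0,e_1,\dots$ are the standard basis vectors. The diagonal of $X$ is $\operatorname{diag}X$, and $\operatorname{Diag}(\cdot)$ forms a block-diagonal matrix. The closed conic hull of $C$ is $\overline{\operatorname{cone}}\,C$. For nonnegative integers $q,d,N$, put
$$
s(q):=\max\Big\{s\in\mathbb Z_+ \;\Big|\; \tbinom{s+1}{2}\le q\Big\}=\Big\lfloor\frac{\sqrt{8q+1}-1}{2}\Big\rfloor\le\sqrt{2q},
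\qquad
g_d(N):=\sum_{i=1}^N\min\{i,d\}.
$$

## 2 Preliminaries

### 2.1 Affine FR and the Shor relaxation

Let $P\subseteq[0,1]^n$ be a nonempty polytope and let $F=P\cap\{0,1\}^n$. Set $r=\dim P$ and $m=n-r$. Write $\operatorname{aff}P=\{x\mid Ax=b\}$ with $A\in\mathbb R^{m\times n}$, and let the columns of $V$ be a basis of the null space of $[\,-b\;\;A\,]$.

Affine FR substitutes $Y=VRV^T$, with $R\in\mathbb S^{r+1}_+$, into an SDP relaxation of $F$. For the Shor relaxation the result is
$$
\mathcal S(P):=\left\{Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\succeq0\;\middle|\;\operatorname{diag}X=x\in P,\ \ [\,-b\;\;A\,]\,Y=0\right\}.
$$
A quadratic objective is a linear function on $\mathcal S(P)$. A linear objective depends only on the projection of $\mathcal S(P)$ onto $x$, which we denote by $\mathcal S_x(P)$.

For a polyhedron $L$, the set $L\cap\mathbb S^N_+$ satisfies *Slater's condition* if it contains a positive definite matrix. Thus affine FR restores Slater's condition exactly when $\mathcal S(P)$ contains a matrix of rank $r+1$. This is the case whenever $\operatorname{aff}P=\operatorname{aff}F$ [11].

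### 2.2 Semidefinite extension degree

A *lift of order $d\ge1$* of a convex set $C$ is a representation
$$
C=\{\pi(z)\mid G_1(z)\succeq0,\dots,G_J(z)\succeq0\},\tag{1}
$$
where $\pi$ and the $G_j$ are affine and each $G_j(z)$ is a symmetric matrix of order at most $d$. The number of blocks and the dimension of $z$ are arbitrary. The least such $d$ is denoted by $\operatorname{sxdeg}C$. It does not increase under affine images, affine preimages, or intersections with polyhedra.

Let $\mathbb E$ be a Euclidean space, let $\Phi:\mathbb E\to\mathbb S^N$ be linear, and let $K\subseteq\mathbb E$. A *$d$-factorization of $\Phi$ on $K$* consists of finitely many maps $G_j:K\to\mathbb S^d_+$ and semialgebraic maps $\beta_j:\mathbb R^N\to\mathbb R^d$ with
$$
w^T\Phi(y)w=\sum_j\beta_j(w)^TG_j(y)\beta_j(w)\qquad\text{for all }y\in K,\ w\in\mathbb R^N.\tag{2}
$$
For $d=0$ this means that $\Phi$ vanishes on $K$. Factorizations pass to subsets of $K$ and to the maps $y\mapsto Q^T\Phi(y)Q$.

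The next lemma is known; see [8] and [17, Sections 1–2]. We prove it in the form needed here. The facts we use about semialgebraic sets can be found in [4].

**Lemma 1.** *Let $C\subseteq\mathbb E$ be nonempty with $\operatorname{sxdeg}C\le d$.*

1. *$\operatorname{sxdeg}(\overline{\operatorname{cone}}\,C)\le d$.*
2. *Every linear map $\Phi$ that is positive semidefinite on $C$ has a $d$-factorization on $C$.*

*Proof.* In (1), restrict $z$ to the affine hull of the feasible points, and remove from each $G_j$ its common kernel. The system is then strictly feasible. Append the constant block $[1]$. By SDP duality, a linear function $\ell$ is nonnegative on $C$ if and only if there are $B_j\succeq0$ with
$$
\ell(\pi(z))=\sum_j\langle B_j,G_j(z)\rangle\quad\text{for all }z.
$$
This is a system of linear equations in $\ell$ and the $B_j$, so the dual cone of $C$ has a lift of order $d$. Dualizing twice proves the first statement.

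For the second, take $\ell(y)=w^T\Phi(y)w$ and choose the $B_j$ as semialgebraic functions of $w$. For each $y\in C$, fix a feasible $z$ with $\pi(z)=y$. The matrices $G_j(z)$ and the columns of $B_j(w)^{1/2}$, padded with zeros, give (2). ∎

Applying the first statement to $C\times\{1\}$ shows that taking closures does not increase the extension degree. Our lower bounds therefore hold for every lift that reproduces the optimal value for all objectives.

### 2.3 Orthogonal splitting

The following is a special case of chordal decomposition [1].

**Lemma 2.** *Let $u_0,\dots,u_s\in\mathbb R^N$ be linearly independent. The cone $\{R\in\mathbb S^N_+\mid u_i^TRu_j=0\text{ for }i\ne j\}$ has a lift of order $N-s$.*

*Proof.* For $R$ in the cone, the vectors $R^{1/2}u_i$ are pairwise orthogonal. Split $\mathbb R^N$ into $s+1$ orthogonal subspaces, the $i$-th containing $R^{1/2}u_i$, and let $\Pi_i$ be the corresponding projectors. Then $R=\sum_iR_i$, where $R_i:=R^{1/2}\Pi_iR^{1/2}$ satisfies $R_i\succeq0$ and $R_iu_j=0$ for $j\neq i$.

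Conversely, every sum of matrices with these properties lies in the cone. Each $R_i$ ranges over a face isomorphic to $\mathbb S^{N-s}_+$. ∎

## 3 The Matrix Order under Slater's Condition

This section concerns arbitrary SDPs. Equations may be written as pairs of inequalities, since only the rank of the constraints matters.

**Theorem 1.** *Let $L=\{R\in\mathbb S^N\mid\mathcal M(R)\le h\}$, where the linear operator $\mathcal M$ has rank $q$. If $L\cap\mathbb S^N_+$ satisfies Slater's condition, then*
$$
\operatorname{sxdeg}(L\cap\mathbb S^N_+)\ge N-s(q).
$$
*For every $N\ge1$ and $0\le q<\binom{N+1}2$, equality holds for some affine set $L$.*

Facial reduction does not increase the rank of the constraints. Hence the order of the minimal face of any feasible SDP is within $s(q)$ of the best order attainable by any lift.

The proof descends through the faces of the feasible set. We show that a generic boundary point lies in a face on which the matrix becomes block diagonal. One of the two new blocks has a factorization of smaller order, and this gain compensates for the dimension lost in passing to the face.

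### 3.1 Splitting along a generic face

Taylor expansions of semialgebraic certificates were used by Scheiderer [16] and Fawzi [7] to show that certain sets have no lift at all. We use such an expansion in Step 4 below. Step 2 is a version of the classical fact that a generic tangent hyperplane touches a hypersurface along a linear space.

**Lemma 3.** *Let $K\subseteq\mathbb E$ be a closed convex semialgebraic cone with $\dim K=\dim\mathbb E=D\ge1$. Let $\Phi:\mathbb E\to\mathbb S^N$ be linear, positive definite on the interior of $K$, and singular on a semialgebraic subset of $K$ of dimension $D-1$. Suppose that $\Phi$ has a $d$-factorization on $K$.*

*Then there are an integer $0\le\tau\le N-1$, a subspace $\mathbb E'$ of codimension $\tau+1$, and a nonsingular matrix $Q$ with the following properties.*

1. *The cone $K':=K\cap\mathbb E'$ spans $\mathbb E'$.*
2. *For $y\in\mathbb E'$, we have $Q^T\Phi(y)Q=\operatorname{Diag}(0,\Phi'(y),\Phi''(y))$, with blocks of orders $1$, $\tau$, and $N-\tau-1$.*
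3. *On $K'$, the map $\Phi'$ has a $(d-1)$-factorization and $\Phi''$ has a $d$-factorization.*

*Proof.* Note that $d\ge1$, because $\Phi$ does not vanish on $K$.

*Step 1: the kernel bundle.* The cone $K$ contains a smooth semialgebraic manifold $\Sigma$ of dimension $D-1$ on which $\Phi$ has constant nullity $c\ge1$. Hence
$$
\mathcal I:=\{(y,w)\mid y\in\Sigma,\ \Phi(y)w=0,\ w\ne0\}
$$
is a smooth semialgebraic manifold of dimension $D-1+c$. Its tangent space at $(y,w)$ is contained in
$$
\{(z,h)\in\mathbb E\times\mathbb R^N\mid\Phi(z)w+\Phi(y)h=0\}.\tag{3}
$$
Every pair in (3) satisfies $w^T\Phi(z)w=0$. This is a nontrivial equation in $z$, since $\Phi$ takes a positive definite value. Moreover, $z$ determines $h$ up to $\ker\Phi(y)$. Thus (3) has dimension at most $D-1+c$. It follows that (3) is the tangent space, and that every $z$ with $w^T\Phi(z)w=0$ occurs in it.

*Step 2: the face.* Let $\psi(y,w):=w$. A semialgebraic map on $\mathcal I$ is smooth on a dense open subset. We can therefore choose a nonempty open set $\mathcal U\subseteq\mathcal I$ on which $\psi$ has constant rank, and on which each $\beta_j\circ\psi$ is smooth and either identically zero or nowhere zero.

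Fix $(\bar y,\bar w)\in\mathcal U$. By the constant rank theorem, we may shrink $\mathcal U$ so that $\psi$ is a submersion of $\mathcal U$ onto a submanifold of $\mathbb R^N$. Let $T$ be the tangent space of this submanifold at $\bar w$, and define
$$
\mathbb E':=\{z\mid\Phi(z)\bar w=0\},\qquad\Omega:=\{y\mid(y,\bar w)\in\mathcal U\}.
$$
The fiber $\Omega$ is a manifold contained in $\mathbb E'$. By (3), its tangent space is all of $\mathbb E'$. Thus $\Omega$ is open in $\mathbb E'$. As $\Omega\subseteq K$, property 1 follows.

Let $\tau+1$ be the codimension of $\mathbb E'$. This is the dimension of the space $\{\Phi(z)\bar w\mid z\in\mathbb E\}$, which is not contained in $\bar w^\perp$. Hence
$$
\mathcal W:=\{\Phi(z)\bar w\mid z\in\mathbb E\}\cap\bar w^\perp
$$
has dimension $\tau$, and $0\le\tau\le N-1$.

*Step 3: the block structure.* For $y\in\Omega$, the space $T$ consists of the second components of (3) at $(y,\bar w)$. Step 1 then gives $\ker\Phi(y)\subseteq T$ and $\Phi(y)T=\mathcal W$. Since $\Omega$ spans $\mathbb E'$,
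$$
\Phi(y)T\subseteq\mathcal W\qquad\text{for all }y\in\mathbb E'.\tag{4}
$$
Let $T'$ be a complement of $\ker\Phi(\bar y)$ in $T$, so that $\dim T'=\tau$. If $h\in T'\cap\mathcal W^\perp$, then $h^T\Phi(\bar y)h=0$. As $\Phi(\bar y)\succeq0$, this gives $h\in\ker\Phi(\bar y)$, and so $h=0$. Thus $\mathbb R^N=T'\oplus\mathcal W^\perp$.

Take $Q=[\,\bar w\;\;Q'\;\;Q''\,]$, where the columns of $Q'$ are a basis of $T'$ and those of $[\,\bar w\;\;Q''\,]$ are a basis of $\mathcal W^\perp$. Property 2 follows from (4) and the definition of $\mathbb E'$.

*Step 4: the factorizations.* The map $\Phi''$ inherits a $d$-factorization from $\Phi$. To treat $\Phi'$, choose a linear right inverse on $T$ of the differential of $\psi$ at $(\bar y,\bar w)$. Composing it with the differential of $\beta_j\circ\psi$ gives a linear map $\Lambda_j:T\to\mathbb R^d$. Each $h\in T$ then has a curve $w(t)$ with
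$$
w(t)=\bar w+th+o(t),\qquad\beta_j(w(t))=\beta_j(\bar w)+t\Lambda_jh+o(t)\quad\text{for all }j.
$$
Let $y\in K'$. Since $\Phi(y)\bar w=0$, equation (2) implies $G_j(y)\beta_j(\bar w)=0$ for all $j$. Substitute $w(t)$ in (2), divide by $t^2$, and let $t\to0$. We obtain
$$
h^T\Phi(y)h=\sum_j(\Lambda_jh)^TG_j(y)(\Lambda_jh)\qquad\text{for all }h\in T.\tag{5}
$$
If $\beta_j(\bar w)=0$, then $\beta_j\circ\psi$ vanishes on $\mathcal U$, so $\Lambda_j=0$ and the term can be dropped. Otherwise, all matrices $G_j(y)$ with $y\in K'$ have their range in the fixed hyperplane $\beta_j(\bar w)^\perp$ of $\mathbb R^d$. Writing each remaining term of (5) in an orthonormal basis of its hyperplane gives a $(d-1)$-factorization of $\Phi'$. ∎

### 3.2 Counting dimensions

Lemma 3 creates new blocks, so the induction must allow several blocks, each with its own factorization.

**Lemma 4.** *Let $\Phi_i:\mathbb E\to\mathbb S^{N_i}$, $i=1,\dots,l$, be linear maps whose kernels intersect in $\{0\}$. Let $K=\{y\mid\Phi_i(y)\succeq0\text{ for all }i\}$. If each $\Phi_i$ has a $d_i$-factorization on $K$, then*
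$$
\dim K\le\sum_{i=1}^lg_{d_i}(N_i).
$$

*Proof.* We use induction on $D=\dim K$. The case $D=0$ is trivial.

Replace $\mathbb E$ by the span of $K$. Remove from each block the common kernel of the matrices $\Phi_i(y)$, and discard blocks of order zero. This preserves the hypotheses and does not increase the right-hand side. Every block is now positive definite on the interior of $K$.

The cone $K$ is pointed, so its boundary has dimension $D-1$. Some block is singular at each boundary point. Hence one block, say $\Phi_1$, satisfies the hypotheses of Lemma 3. Write $d=d_1$ and $N=N_1$.

On $\mathbb E'$, the maps $\Phi',\Phi'',\Phi_2,\dots,\Phi_l$ define $K'$, and their kernels intersect in $\{0\}$. By induction,
$$
D-(\tau+1)\le g_{d-1}(\tau)+g_d(N-\tau-1)+\sum_{i\ge2}g_{d_i}(N_i).
$$
The definition of $g$ gives
$$
\tau+1+g_{d-1}(\tau)=g_d(\tau+1)\qquad\text{and}\qquad g_d(\tau+1)+g_d(N-\tau-1)\le g_d(N).
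$$
These three relations prove the claim. ∎

*Proof of Theorem 1.* Let $\hat R\succ0$ be feasible, and let $d\le N$ be the extension degree of $L\cap\mathbb S^N_+$. The affine set $L_0:=\{R\mid\mathcal M(R)=\mathcal M(\hat R)\}$ lies in $L$ and has codimension $q$. Consider
$$
K:=\{(R,t)\in\operatorname{span}(L_0\times\{1\})\mid R\succeq0,\ t\ge0\}.
$$
Adding small multiples of $(\hat R,1)$ shows that $K$ is the closed conic hull of $(L_0\cap\mathbb S^N_+)\times\{1\}$. By Lemma 1, both blocks $R$ and $t$ have $d$-factorizations on $K$. Lemma 4 yields
$$
\binom{N+1}2-q+1=\dim K\le g_d(N)+1=\binom{N+1}2-\binom{N-d+1}2+1.
$$
Thus $\binom{N-d+1}2\le q$, that is, $N-d\le s(q)$.

For sharpness, let $s=s(q)\le N-1$. Impose $R_{ij}=0$ for $1\le i<j\le s+1$. Add further independent equations satisfied by the identity matrix until there are $q$ in total. By Lemma 2, the resulting set has a lift of order $N-s$. ∎

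**Example 1.** For the quadratic assignment problem of size $p$, the gangster relaxation of Zhao et al. [19] is strictly feasible and has order $(p-1)^2+1$. It has at most $p^3$ equations. Every lift therefore needs order at least $(p-1)^2+1-\sqrt{2p^3}$, so the order in [19] is asymptotically optimal.

### 3.3 Relaxations with many inequalities

Nonnegativity, RLT, and triangle inequalities can make $q$ as large as $\binom{N+1}2$. For such relaxations we have a local form of Theorem 1.

**Corollary 1.** *Let $L\cap\mathbb S^N_+$ satisfy Slater's condition, and let $\bar R$ be a feasible matrix of rank $\rho$. If the constraints active at $\bar R$ have rank $\bar q$, then $\operatorname{sxdeg}(L\cap\mathbb S^N_+)\ge N-\rho-s(\bar q)$.*

*Proof.* We may assume $\rho<N$. Let $\hat R\succ0$ be feasible, and let the columns of $Q$ be a basis of $\ker\bar R$. Let $\bar{\mathcal M}$ consist of the active rows of $\mathcal M$, and put
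$$
L_0:=\{Z\mid\bar{\mathcal M}(Z)=\bar{\mathcal M}(\hat R-\bar R)\}.
$$
If $Z\in L_0$ and $Q^TZQ\succ0$, then $\bar R+tZ$ is feasible for small $t>0$. The matrix $\hat R-\bar R$ is such a $Z$. Taking closures, we find
$$
L_0\cap\overline{\operatorname{cone}}\big((L\cap\mathbb S^N_+)-\bar R\big)=\{Z\in L_0\mid Q^TZQ\succeq0\}.
$$
The map $Z\mapsto Q^TZQ$ sends this set onto a strictly feasible affine section of $\mathbb S^{N-\rho}_+$ of codimension at most $\bar q$. Apply Lemma 1 and Theorem 1. ∎

**Example 2.** Let $F=\{0,1\}^n$, as in max-cut, and consider any SDP relaxation of $F$ in $\mathbb S^{n+1}$ with $l\ge1$ valid linear constraints. It is strictly feasible, and the constraints that are tight on all of $F$ have rank at most $n+1$.

On $F$, the slack of any other constraint is a nonzero multilinear polynomial of degree at most two. It is therefore positive on at least a quarter of $F$. By the union bound, the average of some $\lfloor\log_{4/3}l\rfloor+1$ lifted points makes all these constraints inactive. Every lift thus needs order at least $n-\log_{4/3}l-\sqrt{2n+2}$.

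## 4 A Comparison with Affine FR

We return to the reduced Shor relaxation. Let $k$ be the number of inequalities, other than the bounds $0\le x_i\le1$, in a description of $P$ within $\operatorname{aff}P$.

**Theorem 2.** *Suppose that $r\ge1$, that $F\ne\emptyset$, and that affine FR restores Slater's condition for the Shor relaxation. Then*
$$
r-s(\min\{n,m+k\})\le\operatorname{sxdeg}\mathcal S(P)\le r.
$$
*For all $r$ and $m$ with $s(m)<r$, the lower bound is attained by some $P$ with $k=0$ and $\operatorname{aff}P=\operatorname{aff}F$.*

**Theorem 3.** *For every $P$, we have $\operatorname{sxdeg}\mathcal S_x(P)\le m+1$. For all $m\ge1$ and $n\ge4m$, equality holds for some rational $P$ with $k=0$ that satisfies the hypotheses of Theorem 2.*

Table 1 summarizes the comparison. Theorem 2 is proved in Subsection 4.1, and Theorem 3 follows from Lemmas 6 and 7.

| Objectives | Affine FR | Always attainable | Lower bound |
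|---|---|---|---|
| Quadratic | $r+1$ | $r$ | $r-s(\min\{n,m+k\})$, for every instance |
| Linear | $r+1$ | $\min\{r,m+1\}$ | $m+1$, for some instance whenever $n\ge4m$ |

*Table 1: Matrix orders for the reduced Shor relaxation, under the hypotheses of Theorem 2.*

### 4.1 Quadratic objectives

We study $\mathcal S(P)$ near a binary point. Complementing variables acts on $\mathcal S(P)$ by a congruence, so we may take this point to be the origin. Then $b=0$, and we define the closed cone
$$
K(P):=\{X\in\mathbb S^n_+\mid AX=0,\ \operatorname{diag}X\in\operatorname{cone}P\}.
$$

**Lemma 5.** *Let $0\in P$. Affine FR restores Slater's condition for the Shor relaxation if and only if $K(P)$ contains a matrix of rank $r$. In this case, $K(P)$ is the closed conic hull of the projection of $\mathcal S(P)$ onto $X$.*

*Proof.* The projection is contained in $K(P)$. If $Y\in\mathcal S(P)$ has rank $r+1$, then $X-xx^T$ has rank $r$, and so does $X$.

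Conversely, let $X\in K(P)$ have rank $r$, and put $x=\operatorname{diag}X$. Then $x\in\ker A=\operatorname{range}X$. For small $t>0$, we have $tx\in P$, and $tX-t^2xx^T$ is positive semidefinite of rank $r$. Thus $tX$ is the projection of a matrix of rank $r+1$ in $\mathcal S(P)$. If $K(P)$ contains one matrix of rank $r$, such matrices are dense in it. This proves the last statement. ∎

*Proof of Theorem 2.* Assume $0\in F$. Lemmas 1 and 5 give $\operatorname{sxdeg}\mathcal S(P)\ge\operatorname{sxdeg}K(P)$. In a basis of $\ker A$, the cone $K(P)$ is a strictly feasible SDP of order $r$. Its constraints involve only $\operatorname{diag}X$, so their rank is at most $n$.

Furthermore, $\operatorname{cone}P$ is described by $Ax=0$, by $x\ge0$, and by at most $k$ other inequalities. The condition $\operatorname{diag}X\ge0$ is automatic and can be omitted. This leaves constraints of rank at most $m+k$. Theorem 1 gives the lower bound.

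For the upper bound, choose a variable $x_i$ that is not constant on $P$. The vectors $u_0=V^Te_i$ and $u_1=V^T(e_0-e_i)$ are linearly independent, and $u_0^TRu_1=x_i-X_{ii}=0$. Lemma 2 gives a lift of order $r$.

For sharpness, let $s=s(m)$. Take variables $x_1,\dots,x_r$, binary slack variables $z_{ij}$ with
$$
x_i+x_j+z_{ij}=1\qquad(1\le i<j\le s+1),
$$
and $m-\binom{s+1}2$ further variables fixed at zero. Let $P$ be the set of solutions in the unit cube. The choices $x=0,e_1,\dots,e_r$ extend to binary solutions, so $\dim F=\dim P=r$.

In $\mathcal S(P)$, the diagonal equation for $z_{ij}$ reads $1-x_i-x_j+2X_{ij}=1-x_i-x_j$. Hence $X_{ij}=0$. It follows that the $s+2$ independent vectors
$$
V^Te_1,\ \dots,\ V^Te_{s+1},\ V^T(e_0-e_1-\dots-e_{s+1})
$$
are pairwise orthogonal with respect to every feasible $R$. Lemma 2 gives a lift of order $(r+1)-(s+1)=r-s$. ∎

### 4.2 Linear objectives

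The unreduced Shor relaxation projects onto $P$ itself. Thus $\mathcal S_x(P)$ records exactly the strengthening that affine FR provides for linear objectives. For instance, if $P=\{x\in[0,1]^2\mid x_1=2x_2\}$, then $X_{11}=4X_{22}$, and $\mathcal S_x(P)=\{0\}$.

We describe $\mathcal S_x(P)$ through the second moments of the partial sums of $Ax$. The use of partial sums is taken from Tang and Toh [18], whose general conversion gives blocks of order $2m+2$ here. Splitting each moment matrix according to the value of the next variable leads to order $m+1$. Let $a_i$ be the $i$-th column of $A$, and put
$$
U_i:=\begin{bmatrix}1&0\\a_i&I_m\end{bmatrix}.
$$

**Lemma 6.** *A point $x\in P$ lies in $\mathcal S_x(P)$ if and only if there are $Z_i,Z_i'\in\mathbb S^{m+1}_+$ and $M_0,\dots,M_n\in\mathbb S^{m+1}$ such that*
$$
\begin{gathered}
M_0=e_0e_0^T,\qquad M_n=\begin{bmatrix}1\\b\end{bmatrix}\begin{bmatrix}1\\b\end{bmatrix}^T,\\
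M_{i-1}=Z_i+Z_i',\qquad M_i=U_iZ_iU_i^T+Z_i',\qquad(Z_i)_{00}=x_i\qquad(i=1,\dots,n).
\end{gathered}\tag{6}
$$

*Proof.* Writing $Y$ as a Gram matrix, we see that $x\in\mathcal S_x(P)$ if and only if there are vectors $v_0,\dots,v_n$ with
$$
\|v_0\|=1,\qquad\|v_i\|^2=v_0^Tv_i=x_i\quad(i=1,\dots,n),\qquad\sum_{i=1}^na_iv_i^T=bv_0^T.\tag{7}
$$
Let $W_i$ be the matrix with top row $v_0^T$ and remaining rows $\sum_{j=1}^ia_jv_j^T$. If $v_i=\Pi_iv_0$ for an orthogonal projector $\Pi_i$, then $W_i=U_iW_{i-1}\Pi_i+W_{i-1}(I-\Pi_i)$. Consequently,
$$
W_iW_i^T=U_i\big(W_{i-1}\Pi_iW_{i-1}^T\big)U_i^T+W_{i-1}(I-\Pi_i)W_{i-1}^T.\tag{8}
$$

Suppose that (7) holds. The projector $\Pi_i$ onto the span of $v_i$ satisfies $\Pi_iv_0=v_i$. By (8), the matrices $M_i=W_iW_i^T$, $Z_i=W_{i-1}\Pi_iW_{i-1}^T$, and $Z_i'=M_{i-1}-Z_i$ solve (6).

Conversely, suppose that (6) holds. Start with a unit vector $v_0\in\mathbb R^{2m+2}$, so that $W_0W_0^T=M_0$. If $W_{i-1}W_{i-1}^T=M_{i-1}$, then $W_{i-1}=[\,Z_i^{1/2}\;\;(Z_i')^{1/2}\,]\,O$ for some orthogonal matrix $O$. Set
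$$
\Pi_i=O^T\operatorname{Diag}(I_{m+1},0)\,O,\qquad v_i=\Pi_iv_0.
$$
Then $W_{i-1}\Pi_iW_{i-1}^T=Z_i$, so $\|v_i\|^2=v_0^Tv_i=x_i$. Equation (8) gives $W_iW_i^T=M_i$. At the end, the value of $M_n$ implies $[\,-b\;\;I_m\,]W_n=0$, which is the last equation in (7). ∎

When $m=1$, the system (6) is a second-order cone program with $2n$ three-dimensional cones.

**Remark 1.** Order $m+1$ also suffices for mixed-binary problems, where $X_{ii}=x_i$ is imposed only for $i$ in a set $\mathcal B$. The projection $P_{\mathcal B}$ of $P$ onto the binary variables has codimension at most $m$. The reduced relaxation projects onto $\{x\in P\mid x_{\mathcal B}\in\mathcal S_x(P_{\mathcal B})\}$. Indeed, the matrix $X-xx^T$ can be restricted to $\mathcal B$, and it can be extended back by a right inverse of the projection between the direction spaces of $P$ and $P_{\mathcal B}$.

On the MIPLIB instances of [11], the mean of $(r+1)/(n+1)$ is $0.8577$, so the mean of $m/(n+1)$ is $0.1423$. These figures compare orders only. Since (6) has $2n$ blocks, it need not be faster to solve.

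### 4.3 Optimality of the order $m+1$

We use the following result of Averkov [2, Corollary 3]. Let $\mathcal P_j$ be the space of univariate polynomials of degree at most $j$. If a closed convex cone $\Gamma\subseteq\mathcal P_{2m}$ contains $p^2$ for every $p\in\mathcal P_m$, and all members of $\Gamma$ are nonnegative on a common interval of positive length, then $\operatorname{sxdeg}\Gamma\ge m+1$.

**Lemma 7.** *Let $m\ge1$ and $n\ge4m$. There is a rational subspace $H$ of codimension $m$ such that $P=H\cap[0,1]^n$ spans $H$, affine FR restores Slater's condition for its Shor relaxation, and $\operatorname{sxdeg}\mathcal S_x(P)\ge m+1$.*

*Proof.* *Step 1: construction.* Choose $\omega\in\mathbb Q^n$ with $m$ negative and $n-m$ positive entries such that
$$
\sum_i\omega_if(i)=0\qquad\text{for all }f\in\mathcal P_{2m-1}.\tag{9}
$$
To find it, start from the finite-difference weights $(-1)^{i-1}\binom{2m}{i-1}$, which satisfy (9). Then add a small positive rational multiple of the solution of (9) whose entries with $i>2m$ equal one.

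The weights $\nu_i:=(-1)^i\binom{n-1}{i-1}$ annihilate $\mathcal P_{n-2}\supseteq\mathcal P_{3m-1}$ in the same sense. Put $\mu_i=\nu_i/\omega_i$ and $\lambda_i=\omega_i^2/\nu_i$. Then $\lambda_i\mu_i=\omega_i$ and $\lambda_i\mu_i^2=\nu_i$, and the $\lambda_i$ alternate in sign. Define
$$
H:=\Big\{x\;\Big|\;\sum_i\lambda_ic(i)x_i=0\text{ for all }c\in\mathcal P_{m-1}\Big\}.
$$
For $p\in\mathcal P_m$ and $f\in\mathcal P_{2m}$, both vectors
$$
y^p:=(\mu_ip(i))_{i=1}^n\qquad\text{and}\qquad x^f:=(\mu_i^2f(i))_{i=1}^n
$$
lie in $H$. The choice $f=1$ gives a positive vector, so $\operatorname{aff}P=H$. Moreover,
$$
K(P)=\{X\succeq0\mid\operatorname{range}X\subseteq H,\ \operatorname{diag}X\in H\}.
$$
In particular, $y^p(y^p)^T$ lies in $K(P)$, and its diagonal is $x^{p^2}$.

*Step 2: Slater's condition.* Suppose that $K(P)$ has no matrix of rank $n-m$. By separation, there is a nonzero $c\in\mathcal P_{m-1}$ for which the form $\sum_i\lambda_ic(i)y_i^2$ is nonnegative on $H$.

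At least $m+1$ of the intervals $[2j-1,2j]$, $j=1,\dots,2m$, contain no root of $c$. Each of them has an endpoint $i$ with $\lambda_ic(i)<0$. The form is thus negative definite on a subspace of dimension $m+1$. This subspace meets $H$ nontrivially, a contradiction. By Lemma 5, Slater's condition is restored.

*Step 3: valid inequalities.* For $\alpha>n$, define
$$
\ell_\alpha(x):=\sum_i\frac{\lambda_i^2\,x_i}{\omega_i(\alpha-i)},\qquad
\langle y,y'\rangle_\alpha:=\sum_i\frac{\lambda_i^2\,y_iy_i'}{\omega_i(\alpha-i)}.
$$
The vectors $y^p$ with $p(t)=(\alpha-t)c(t)$ and $c\in\mathcal P_{m-1}$ form an $m$-dimensional subspace $H_0\subseteq H$. For such $p$ and every $y\in H$,
$$
\langle y^p,y\rangle_\alpha=\sum_i\lambda_ic(i)y_i=0.
$$
If $\langle y,y\rangle_\alpha<0$ for some $y\in H$, the form would be nonpositive on the $(m+1)$-dimensional space $H_0+\mathbb Ry$. This is impossible, because $n-m$ of its coefficients are positive. Hence the form is nonnegative on $H$.

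Every $x\in\mathcal S_x(P)$ is the diagonal of a sum of matrices $yy^T$ with $y\in H$. Therefore $\ell_\alpha\ge0$ on $\mathcal S_x(P)$.

*Step 4: a cone of polynomials.* For $f\in\mathcal P_{2m}$, the quotient $(f(t)-f(\alpha))/(\alpha-t)$ lies in $\mathcal P_{2m-1}$. By (9),
$$
\ell_\alpha(x^f)=\sum_i\frac{\omega_if(i)}{\alpha-i}=\gamma(\alpha)f(\alpha),\qquad\text{where }\gamma(\alpha):=\sum_i\frac{\omega_i}{\alpha-i}.
$$
Consider the closed convex cone
$$
\Gamma:=\{f\in\mathcal P_{2m}\mid x^f\in\overline{\operatorname{cone}}\,\mathcal S_x(P)\}.
$$
By Step 1 and Lemma 5, it contains $p^2$ for every $p\in\mathcal P_m$. By Step 3, we have $\gamma(\alpha)f(\alpha)\ge0$ for all $f\in\Gamma$ and $\alpha>n$.

The choice $f=1$ shows that $\gamma(\alpha)\ge0$ for $\alpha>n$. As $\gamma$ is a nonzero rational function, it is positive on some interval of such $\alpha$, and all members of $\Gamma$ are nonnegative there. Lemma 1 and Averkov's result now give
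$$
\operatorname{sxdeg}\mathcal S_x(P)\ge\operatorname{sxdeg}\Gamma\ge m+1.\qquad∎
$$

Since $0\in F$ for this polytope, Lemmas 6 and 7 prove Theorem 3.

## 5 Conclusion

Once Slater's condition holds, an SDP whose constraints have rank $q$ can lose at most $s(q)$ in matrix order under any exact reformulation, and this bound is attained. When affine FR restores Slater's condition for the Shor relaxation of a feasible problem, its order is therefore within $\sqrt{2n}+1$ of optimal for quadratic objectives. For linear objectives, order $\operatorname{codim}P+1$ suffices and is optimal in the worst case.

The lower bounds concern reformulations that are exact for a whole class of objectives. They do not exclude savings from the sparsity or symmetry of one particular objective. Two questions remain open: the exact worst-case order for linear objectives when $n<4m$, and the best dependence on $k$ in Theorem 2.

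## References

[1] J. Agler, J. W. Helton, S. McCullough, and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* 107, 1988.

[2] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019. Numbering as in arXiv:1806.08656.

[3] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13, 1995.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83, 1981.

[6] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.

[7] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Comm. Math. Phys.* 386, 2021.

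[8] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[9] H. Hu, B. Smith, and M. Xu. Face identification via polyhedral relaxations for binary programs: a comparison with factor-width partial facial reduction. arXiv:2608.15676, 2026.

[10] H. Hu and M. Xu. A primal approach to facial reduction for SDP relaxations of combinatorial optimization problems. arXiv:2607.26514, 2026.

[11] H. Hu and B. Yang. Affine facial reduction for semidefinite relaxations of binary and mixed-binary optimization problems. arXiv:2402.11796, 2024.

[12] M. Kummer. Two results on the size of spectrahedral descriptions. *SIAM J. Optim.* 26, 2016.

[13] G. Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

[14] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

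[15] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30, 2020.

[16] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2, 2018.

[17] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5, 2021. Numbering as in arXiv:2004.04196.

[18] T. Tang and K.-C. Toh. Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices. arXiv:2410.23849, 2024.

[19] Q. Zhao, S. E. Karisch, F. Rendl, and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *J. Comb. Optim.* 2, 1998.
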